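\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bu}{\bar{u}}
\newcommand{\bX}{\bar{X}}

\begin{document}

\title{A short proof of the local stochastic maximum principle\\ with varying terminal time, in corrected form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We give a short proof of Yang's stochastic maximum principle for a control problem that ends when the mean of a function of the state first reaches a given level. We work under Yang's assumptions; in particular, the control domain is convex, and the slope of this mean is continuous and nonzero at the optimal terminal time. Subtracting a multiple of the constraint from the terminal cost allows us to freeze the terminal time. The proof then needs one adjoint equation, no variational equation and no derivative of the terminal time. Examples show that the statement printed in 2019 is false when read literally. We prove it in corrected form, both pointwise and integrated, with a single multiplier in the boundary case.

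\medskip
\noindent\textbf{Keywords}: varying terminal time; Lagrange multiplier; stochastic maximum principle

\medskip
\noindent\textbf{MSC2020}: 93E20; 49K45; 60H10

\section{Introduction}

A stochastic optimal control problem is usually posed on a fixed interval $[0,T]$, for a state that satisfies
\begin{equation}\label{sde}
\dd X^u(t)=b(X^u(t),u(t))\,\dd t+\sigma(X^u(t),u(t))\,\dd W(t),\qquad X^u(0)=x_0.
\end{equation}
For such problems, the local maximum principle goes back to Bismut \cite{Bi78} and Bensoussan \cite{Be82}, and the global one to Peng \cite{P90}. The monograph \cite{YZ99} gives a full account.

Yang \cite{Y19} let the terminal time depend on the control. His problem is to minimize
\begin{equation}\label{cost}
J(u)=\E\bigg[\int_0^{\tau^u}f(X^u(t),u(t))\,\dd t+\Psi(X^u(\tau^u))\bigg],
\end{equation}
where
\begin{equation}\label{time}
\tau^u=\inf A^u\wedge T,\qquad A^u=\big\{t\in[0,T]:\ \E[\Phi(X^u(t))]\ge\alpha\big\}.
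\end{equation}
For an optimal control $\bu$ with terminal time $\tau=\tau^{\bu}$, his maximum principle \cite[Theorem 3.10]{Y19} distinguishes three cases:
\[
\text{(i)}\ \ \tau<T;\qquad\quad \text{(ii)}\ \ \inf A^{\bu}=T;\qquad\quad \text{(iii)}\ \ A^{\bu}=\varnothing .
\]
Wang and Yang \cite{WY23} studied recursive costs, Shi and Yang \cite{SY24} non-convex control domains, and Yang \cite{Y25} targets of mean-field type. All four papers linearize the state equation, differentiate $\tau^u$ with respect to the control, and insert this derivative in an expansion of the cost.

Our proof avoids these steps. Put
\begin{equation}\label{lag}
L_\mu(t,u)=\E\bigg[\int_0^t f(X^u(s),u(s))\,\dd s+(\Psi-\mu\Phi)(X^u(t))\bigg]+\mu\alpha .
\end{equation}
If $A^u\neq\varnothing$, then $J(u)=L_\mu(\tau^u,u)$ for every $\mu\in\R$. We choose $\mu$ so that moving $t$ away from $\tau$ does not increase $L_\mu(t,\bu)$ to first order. A perturbation of size $\rho$ moves the terminal time by $O(\rho)$, and this rough bound suffices to replace $\tau^u$ by $\tau$. What remains is a fixed horizon computation with terminal cost $\Psi-\mu\Phi$, which takes one application of It\^o's product rule.

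The ingredients are classical. The choice of $\mu$ is the free time transversality condition of deterministic control \cite{PBGM62}, and Bryson and Denham \cite{BD62} used the same combination of adjoint variables for a terminal time given by a stopping condition. The fixed horizon computation is an increment formula of the kind introduced by Rozonoer \cite{R59}, familiar from proofs of sufficiency \cite[Chapter 3]{YZ99}. Our contribution is to prove Yang's principle by these means, with no added hypothesis.

The literal statement of \cite[Theorem 3.10]{Y19} cannot be proved, because it is false. We prove case (iii) as printed, and cases (i) and (ii) with three adjustments. Example \ref{ex} shows why each is needed.
\begin{itemize}
\item[(a)] The printed inequality contains a term $\bar h$ that depends on the past of the perturbation. With this term, the inequality is valid after integration. To be valid pointwise, it needs the dual representation of $\bar h$ from \cite[Appendix A]{Y19}. Yang himself uses the dual form in \cite[Theorem 2.6]{Y25}.
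\item[(b)] The printed multiplier uses the mean rate of cost at the single instant $\tau$. Our multiplier equals it when $\tau$ is a continuity point or a Lebesgue point of this rate, and remains valid otherwise. Such regularity is used tacitly in \cite[(3.28)--(3.29)]{Y19}.
\item[(c)] Case (ii) is printed as an alternative between two inequalities. The choice between them must be allowed to vary with the point at which they are tested. We prove the stronger assertion that one fixed convex combination of them holds throughout.
\end{itemize}

Section 2 sets out the problem and the assumptions. Section 3 proves the maximum principle and compares it with \cite{Y19}, and Section 4 concludes. Appendix A translates the result into the notation of \cite{Y19}.

\section{The optimal control problem}

Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $\{\mathcal F(t)\}$, and let $U\subset\R^k$ be convex. The set $\mathcal U[0,T]$ of controls consists of the measurable adapted $U$-valued processes with $\E\int_0^T|u(t)|^2\dd t<\infty$. The state takes values in $\R^m$, the columns of $\sigma$ are $\sigma^1,\dots,\sigma^d$, and $\alpha>\Phi(x_0)$.

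\begin{assumption}\label{a1}
The functions $b,\sigma,f$ are uniformly continuous on $\R^m\times U$. Moreover, $b$ and $\sigma$ are Lipschitz in $x$ uniformly in $u$, and $|b(x,u)|+|\sigma(x,u)|\le c(1+|x|)$.
\end{assumption}

\begin{assumption}\label{a2}
The functions $b,\sigma,f$ are differentiable in $(x,u)$, and $b_x,\sigma_x,f_x$ are uniformly continuous. The functions $\Psi,\Phi$ are $C^2$, with second derivatives of polynomial growth.
\end{assumption}

These assumptions are in force throughout. By subdividing segments, a uniformly continuous function $\varphi$ on a convex set satisfies, for each $\varepsilon>0$,
\begin{equation}\label{uc}
|\varphi(z)-\varphi(z')|\le\varepsilon+C_\varepsilon|z-z'|.
\end{equation}
In particular it has linear growth, so our assumptions follow from those of \cite{Y19}. As there, $b_u,\sigma_u,f_u$ need not be bounded or continuous.

We use two textbook facts \cite[Chapters 1 and 7]{YZ99}. First, (\ref{sde}) has a unique solution, and for each $n\ge2$ there is $C_n$, independent of the controls, such that
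\begin{equation}\label{mom}
\E\sup_t|X^u|^n\le C_n,\qquad
\E\sup_t|X^u-X^{u'}|^n\le C_n\E\int_0^T\big|(b,\sigma)(X^{u'},u)-(b,\sigma)(X^{u'},u')\big|^n\dd t .
\end{equation}
Second, a linear backward stochastic differential equation with bounded coefficients, and with square integrable free term and terminal value, has a unique adapted solution $(p,q)$ such that $\E\sup_t|p|^2+\E\int|q|^2\dd t<\infty$.

Write $\mathcal L\psi=\psi_x^\top b+\frac12\sum_j\sigma^{j\top}\psi_{xx}\sigma^j$, and set
\[
g=\mathcal L\Phi,\qquad \ell=f+\mathcal L\Psi,\qquad
h^u(t)=\E[g(X^u(t),u(t))],\qquad r^u(t)=\E[\ell(X^u(t),u(t))].
\]
By It\^o's formula,
\begin{equation}\label{ito}
G^u(t):=\E[\Phi(X^u(t))]=\Phi(x_0)+\int_0^th^u\,\dd s,\qquad
L_\mu(t',u)-L_\mu(t,u)=\int_t^{t'}(r^u-\mu h^u)\,\dd s .
\end{equation}
We say that $u$ \emph{reaches the target} if $A^u\ne\varnothing$, in which case $G^u(\tau^u)=\alpha$. Otherwise $u$ \emph{misses the target}, and $\tau^u=T$.

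Fix an optimal pair $(\bu,\bX)$, so that $J(\bu)\le J(u)$ for all $u\in\mathcal U[0,T]$. Write $\tau,G,h,r$ for $\tau^{\bu},G^{\bu},h^{\bu},r^{\bu}$. In cases (i) and (ii) we impose Yang's condition
\[
H_0:\qquad h\text{ is continuous at }\tau,\qquad h(\tau)\neq0,\qquad r(\tau)\text{ is finite}.
\]
The last clause is implicit in \cite{Y19}, whose theorem involves the number $r(\tau)$, written there as $\tilde\Psi^{\bu}(\tau)+\E[f(\bX(\tau),\bu(\tau))]$. In these two cases we define
\begin{equation}\label{lam}
\lambda=\frac{\kappa}{h(\tau)},\qquad
\kappa=\min\bigg\{r(\tau),\ \liminf_{\varepsilon\downarrow0}\frac1\varepsilon\int_{\tau-\varepsilon}^{\tau}r(t)\,\dd t\bigg\}.
\end{equation}
If $\tau$ is a continuity point or a Lebesgue point of $r$, then $\lambda$ is Yang's constant $r(\tau)/h(\tau)$.

\begin{remark}
The number $\kappa$ is finite. Indeed, the $h^u$ are uniformly bounded, so $\tau^u\ge t_0>0$ for all $u$. By (\ref{uc}), $|f(x,w)-f(0,w)|\le C(1+|x|)$. A constant control $w$ with $f(0,w)<0$ therefore gives $J(\bu)\le J(w)\le t_0f(0,w)+C$. Thus $f(0,\cdot)$ is bounded below, and so is $r$.
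\end{remark}

\section{Preliminary results and maximum principle}

Subsection \ref{pre} contains three lemmas. Lemma \ref{flat} bounds the effect of moving the terminal time, Lemma \ref{shift} bounds how far it moves, and Lemma \ref{fixed} is the fixed horizon computation. Subsection \ref{smp} combines them.

\subsection{Preliminary lemmas}\label{pre}

Let $\eta(x,x')=\sup_{w\in U}|(g,\ell)(x,w)-(g,\ell)(x',w)|$. By our assumptions and (\ref{uc}), $\eta$ has polynomial growth and $\eta(x,x')\to0$ as $x\to x'$. Uniform integrability gives
\begin{equation}\label{cont}
\E[\eta(Z_n,\bX(\tau))]\to0\quad\text{if $Z_n\to\bX(\tau)$ in probability with bounded moments of each order.}
\end{equation}

The values of $\bu$ after $\tau$ affect neither its optimality nor $\tau$ and $\lambda$, so we are free to choose them. If $\tau$ is a Lebesgue point of $r$, the following lemma is immediate and no change is needed.

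\begin{lemma}\label{flat}
In cases (i) and (ii), under $H_0$, we can redefine $\bu$ on $(\tau,T]$ so that $H_0$ still holds and
\begin{equation}\label{one}
\int_\tau^t(r-\lambda h)\,\dd s\le o(|t-\tau|)\qquad\text{as }t\to\tau\text{ in }[0,T].
\end{equation}
\end{lemma}

\begin{proof}
For $t<\tau$ this follows from (\ref{lam}) and the continuity of $h$ at $\tau$. It remains to treat $t>\tau$ in case (i).

By (\ref{lam}) there are $t_n\le\tau$ with $t_n\to\tau$ and $r(t_n)\le\kappa+o(1)$. Replace $\bu(t_n)$ by a fixed element of $U$ on the event where its norm exceeds a sufficiently large level. By dominated convergence, we obtain bounded $\mathcal F(\tau)$-measurable $U$-valued variables $\xi_n$ with
\[
\E[g(\bX(t_n),\xi_n)]\to h(\tau),\qquad \E[\ell(\bX(t_n),\xi_n)]\le\kappa+o(1).
\]
Choose $T=s_1>s_2>\cdots$ tending to $\tau$ so fast that $\sum_n(s_n-\tau)\E|\xi_n|^2<\infty$, and put $\bu=\xi_n$ on $(s_{n+1},s_n]$. This is a control. By (\ref{cont}), $h(t)\to h(\tau)$ and $r(t)\le\kappa+o(1)$ as $t\downarrow\tau$, which gives (\ref{one}).
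\end{proof}

From now on $\bu$ is chosen in this way. Since the derivatives in $u$ may be unbounded, we perturb $\bu$ only where they are under control. Put
\[
M(t)=1+\sup_{w\in U,\ w\ne\bu(t)}\frac{|(b,\sigma,f)(\bX(t),w)-(b,\sigma,f)(\bX(t),\bu(t))|}{|w-\bu(t)|},
\]
with $\sup\varnothing=0$. This is finite, by differentiability for $w$ near $\bu(t)$ and by (\ref{uc}) elsewhere. It is measurable and adapted, because a countable dense set of $w$ suffices. Let $\mathcal V$ be the set of $v$ with $\bu+v\in\mathcal U[0,T]$ such that, for some constant $N$,
\begin{equation}\label{V}
M(t)|v(t)|\le N\ \text{ for all }t,\qquad v(t)=0\ \text{ for }t\ge\tau-1/N .
\end{equation}
The set $\mathcal V$ is convex. For $v\in\mathcal V$ and $0<\rho<1$, let $u_\rho=\bu+\rho v$, with state $X^\rho$ and terminal time $\tau_\rho$, and put $\Delta=X^\rho-\bX$. By (\ref{mom}) and (\ref{V}),
\begin{equation}\label{delta}
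\E\sup_t|\Delta(t)|^n=O(\rho^n)\qquad\text{for every }n\ge2 .
\end{equation}

\begin{lemma}\label{shift}
Let $v\in\mathcal V$, and assume $H_0$ in cases (i) and (ii). Then $\tau_\rho-\tau=O(\rho)$. For small $\rho$, the control $u_\rho$ reaches the target in case (i) and misses it in case (iii).
\end{lemma}

\begin{proof}
By (\ref{mom}) and (\ref{delta}), $\sup_t|G^{u_\rho}-G|\le K\rho$ for some $K$. This settles case (iii), where $\max G<\alpha$.

In the other cases $G<\alpha=G(\tau)$ on $[0,\tau)$, so the nonzero number $G'(\tau)=h(\tau)$ is positive. The quotient $(G(t)-\alpha)/(t-\tau)$ thus extends continuously to $[0,T]$ and is positive on $[0,\tau]$. It is therefore at least some $a>0$ on a neighbourhood of $[0,\tau]$ in $[0,T]$. Hence $G^{u_\rho}(t)<\alpha$ for $t<\tau-K\rho/a$. In case (i), $G^{u_\rho}(\tau+K\rho/a)\ge\alpha$ for small $\rho$. In case (ii), $\tau_\rho\le T=\tau$.
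\end{proof}

Define the Hamiltonian
\[
H(x,u,p,q)=b(x,u)^\top p+\sum_{j=1}^d\sigma^j(x,u)^\top q^j-f(x,u).
\]
For $\mu\in\R$, let $(p^\mu,q^\mu)$ solve the adjoint equation on $[0,\tau]$,
\begin{equation}\label{adj}
-\dd p^\mu=H_x(\bX,\bu,p^\mu,q^\mu)\,\dd t-q^\mu\,\dd W,\qquad
p^\mu(\tau)=-(\Psi-\mu\Phi)_x(\bX(\tau)).
\end{equation}
Set
\[
H^\mu_u(t)=H_u(\bX(t),\bu(t),p^\mu(t),q^\mu(t)),\qquad D_\mu(v)=\E\int_0^\tau H^\mu_u(t)v(t)\,\dd t .
\]
Since (\ref{adj}) is linear, both are affine in $\mu$.

\begin{lemma}\label{fixed}
For $v\in\mathcal V$ and $\mu\in\R$, we have $L_\mu(\tau,u_\rho)-L_\mu(\tau,\bu)=-\rho D_\mu(v)+o(\rho)$.
\end{lemma}

\begin{proof}
Write $\psi=\Psi-\mu\Phi$ and $Q=1+|p^\mu|+|q^\mu|$, and omit the arguments $p^\mu,q^\mu$ of $H$. It\^o's product rule for $p^{\mu\top}\Delta$ gives
\begin{multline*}
\E\big[\psi_x(\bX(\tau))^\top\Delta(\tau)\big]+\E\int_0^\tau\big[f(X^\rho,u_\rho)-f(\bX,\bu)\big]\dd t\\
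=-\E\int_0^\tau\big[H(\bX,u_\rho)-H(\bX,\bu)\big]\dd t-\E\int_0^\tau R\,\dd t,
\end{multline*}
where $R=H(X^\rho,u_\rho)-H(\bX,u_\rho)-H_x(\bX,\bu)^\top\Delta$. The stochastic integral has mean zero because the square root of its quadratic variation is integrable.

By Taylor's formula and (\ref{delta}), the left side is $L_\mu(\tau,u_\rho)-L_\mu(\tau,\bu)+O(\rho^2)$. The quotient $\rho^{-1}[H(\bX,u_\rho)-H(\bX,\bu)]$ tends to $H^\mu_uv$ and is dominated by $NQ$, so the first term on the right is $-\rho D_\mu(v)+o(\rho)$. Finally, the mean value theorem and (\ref{uc}) for $(b_x,\sigma_x,f_x)$ give
\[
|R|\le Q\,\big(\varepsilon+C_\varepsilon(|\Delta|+N\rho)\big)\,|\Delta| .
\]
By (\ref{delta}) and the Cauchy--Schwarz inequality, $\E\int_0^\tau|R|\,\dd t\le C\varepsilon\rho+C'_\varepsilon\rho^2$. As $\varepsilon$ is arbitrary, this expectation is $o(\rho)$.
\end{proof}

\subsection{Stochastic maximum principle}\label{smp}

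\begin{theorem}\label{main}
Let $U$ be convex, let Assumptions \ref{a1} and \ref{a2} hold, and let $(\bu,\bX)$ be an optimal pair for (\ref{sde})--(\ref{time}). In cases (i) and (ii), assume $H_0$ and define $\lambda$ by (\ref{lam}). Then there is a constant $\mu$ such that, for a.e.\ $t\in[0,\tau)$ and almost surely,
\begin{equation}\label{mp}
H_u(\bX(t),\bu(t),p^\mu(t),q^\mu(t))\,(u-\bu(t))\le0\qquad\text{for all }u\in U,
\end{equation}
and $\mu$ is as follows.

\noindent(i). If $\tau<T$, then $\mu=\lambda$.

\noindent(ii). If $\inf A^{\bu}=T$, then $\mu=\theta\lambda$ for some $\theta\in[0,1]$.

\noindent(iii). If $A^{\bu}=\varnothing$, then $\mu=0$.
\end{theorem}

Before giving the proof, we compare this with \cite{Y19}. The adjoint pair there is $(p^0,q^0)$, and the inequality printed for case (i) is
\begin{equation}\label{printed}
H^0_u(t)(u-\bu(t))+\frac{r(\tau)}{h(\tau)}\,\bar h(u-\bu(t),t)\le0 .
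\end{equation}
Here, with coefficients evaluated at $(\bX,\bu)$,
\begin{equation}\label{hbar}
\bar h(v(t),t)=\E[g_x^\top y(t)+g_uv(t)],\qquad
\dd y=(b_xy+b_uv)\,\dd t+\sum_j(\sigma^j_xy+\sigma^j_uv)\,\dd W^j,\quad y(0)=0 .
\end{equation}
In case (iii) the second term of (\ref{printed}) is absent, and in case (ii) one of these two inequalities is asserted. As in \cite[Appendix A]{Y19}, let $\mathcal H$ be $H$ with $f$ replaced by $g$, and let $\mathcal H_u(t)=\mathcal H_u(\bX,\bu,\tilde p,\tilde q)$, where
\begin{equation}\label{adj2}
-\dd\tilde p=\mathcal H_x(\bX,\bu,\tilde p,\tilde q)\,\dd t-\tilde q\,\dd W,\qquad\tilde p(\tau)=0 .
\end{equation}
In this notation, Theorem \ref{main} takes the following form; see Appendix \ref{app}.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, suppose that $\Phi$ is $C^3$ with third derivatives of polynomial growth, as it is in \cite{Y19}. Then, with the same $\mu$, for a.e.\ $t\in[0,\tau)$ and almost surely,
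\begin{equation}\label{dual}
\big(H^0_u(t)-\mu\mathcal H_u(t)\big)(u-\bu(t))\le0\qquad\text{for all }u\in U .
\end{equation}
Let $\bu+v\in\mathcal U[0,T]$, with $b_uv,\sigma_uv$ square integrable and $f_uv$ integrable, so that $y$ and the integral below are defined. Then
\begin{equation}\label{integ}
\E\int_0^\tau\big[H^0_u(t)v(t)+\mu\,\bar h(v(t),t)\big]\dd t\le0 .
\end{equation}
In case (ii), each instance of (\ref{dual}) or (\ref{integ}) also holds with $\mu=\lambda$ or with $\mu=0$.
\end{corollary}

\begin{example}\label{ex}
Let $m=d=1$, $x_0=0$, $\sigma=0$, $\Phi(x)=x$ and $\alpha=1$. The following three problems satisfy all the hypotheses of \cite[Theorem 3.10]{Y19}.

\smallskip
\noindent\textbf{(a) Inequality (\ref{printed}) can fail pointwise.} We keep the dynamics of the last example of \cite{Y19} and change the cost. Take $T=1$, $U=[1,2]$, $b=x+u$, $f=0$ and $\Psi(x)=x$. Every control reaches the target, so $J\equiv1$ and $\bu\equiv1$ is optimal. Then $\tau=\ln2$, $h(t)=r(t)=e^t$ and $H^0_u(t)=p^0(t)=-2e^{-t}$. For $u=2$ we get $y(t)=e^t-1$ and $\bar h=e^t$. The left side of (\ref{printed}) is $e^t-2e^{-t}$, which is positive on $(\tau/2,\tau)$. Its integral over $[0,\tau]$ is zero, in agreement with (\ref{integ}).

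\smallskip
\noindent\textbf{(b) The number $\kappa$ cannot always be replaced by $r(\tau)$.} Take $T=2$, $U=[1,2]\times[0,1]$, $b=u_1$, $f=u_2$ and $\Psi=0$. Let $\bu(t)=(1,0)$ for $t\ne1$, and $\bu(1)=(1,1)$. This control has cost zero and is optimal, with $\tau=1$, $h\equiv1$, $r(\tau)=1$ and $\kappa=0$. Here $H_u^\mu=(\mu,-1)$. At $u=(2,0)$, inequality (\ref{mp}) and its integral both fail for $\mu=r(\tau)/h(\tau)=1$.

\smallskip
\noindent\textbf{(c) In case (ii), neither alternative need hold for all $u$.} Take $T=1$, $U=[0,2]$, $b=u$, $f=-1-u$ and $\Psi=0$. Then $J(u)=-\tau^u-\E[X^u(\tau^u)]\ge-2$, with equality for $\bu\equiv1$. Here $\lambda=-2$ and $H^\mu_u=\mu+1$. Thus (\ref{mp}) holds for all $u\in U$ only when $\mu=-1$, that is, $\theta=\frac12$.
\end{example}

\begin{proof}[\textbf{The proof of Theorem \ref{main}}]
\emph{Step 1: freezing the terminal time.} Fix $v\in\mathcal V$. Suppose first that $u_\rho$ misses the target along a sequence $\rho\downarrow0$. By Lemma \ref{shift} we are not in case (i), so $\tau_\rho=\tau=T$ along this sequence. Lemma \ref{fixed} gives
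\[
0\le J(u_\rho)-J(\bu)=L_0(\tau,u_\rho)-L_0(\tau,\bu)=-\rho D_0(v)+o(\rho),
\]
so $D_0(v)\le0$.

Otherwise $u_\rho$ reaches the target for all small $\rho$. By Lemma \ref{shift} we are not in case (iii), so $\bu$ reaches it too. By (\ref{lag}) and (\ref{ito}),
\begin{equation}\label{key}
0\le J(u_\rho)-J(\bu)=L_\lambda(\tau,u_\rho)-L_\lambda(\tau,\bu)+\int_\tau^{\tau_\rho}(r^{u_\rho}-\lambda h^{u_\rho})\,\dd t .
\end{equation}
The interval of integration has length $O(\rho)$, and for small $\rho$ we have $u_\rho=\bu$ on it, by (\ref{V}). By (\ref{cont}) and (\ref{delta}), the integrand differs there from $r-\lambda h$ by a uniform $o(1)$. Hence, by (\ref{one}), the integral is at most $o(\rho)$. Lemma \ref{fixed} now gives $D_\lambda(v)\le0$.

\smallskip
\emph{Step 2: the multiplier.} By Step 1, $D_\lambda\le0$ on $\mathcal V$ in case (i), and $D_0\le0$ on $\mathcal V$ in case (iii). In case (ii), the convex set $\{(D_0(v),D_\lambda(v)):v\in\mathcal V\}\subset\R^2$ does not meet the quadrant $(0,\infty)^2$. A separating line gives $\theta\in[0,1]$ with
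\[
D_{\theta\lambda}=(1-\theta)D_0+\theta D_\lambda\le0\quad\text{on }\mathcal V .
\]
In every case, $D_\mu\le0$ on $\mathcal V$ with $\mu$ as stated.

\smallskip
\emph{Step 3: the pointwise inequality.} For $u\in U$ and an integer $N\ge1$, let
\[
B_N=\big\{(t,\omega):\ t<\tau-1/N,\ \ M(t)|u-\bu(t)|\le N,\ \ H^\mu_u(t)(u-\bu(t))>0\big\}.
\]
Then $v=(u-\bu)\mathbf 1_{B_N}$ belongs to $\mathcal V$, and $D_\mu(v)\le0$ forces $B_N$ to be $\dd t\otimes\dd P$-null. Take the union over $N$ and over a countable dense set of $u$. Since the left side of (\ref{mp}) is continuous in $u$, the theorem follows.
\end{proof}

\section{Conclusion}

For a convex control domain, under Assumptions \ref{a1}, \ref{a2} and $H_0$, an optimal control for the varying terminal time problem satisfies the ordinary local maximum principle on $[0,\tau]$ with terminal cost $\Psi-\mu\Phi$. The reason is (\ref{key}), in which the displacement of the terminal time contributes at most $o(\rho)$. The variational equation, the derivative of the terminal time, the second adjoint equation and the third derivative of $\Phi$ play no part in the proof of Theorem \ref{main}.

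\appendix
\section{The dual and integrated forms}\label{app}

\begin{proof}[Proof of Corollary \ref{cor}]
All coefficients are evaluated at $(\bX,\bu)$. The pair $(\pi,\chi)=(p^1-p^0,q^1-q^0)$ satisfies
\[
-\dd\pi=\Big[b_x^\top\pi+\sum_j\sigma_x^{j\top}\chi^j\Big]\dd t-\chi\,\dd W,\qquad\pi(\tau)=\Phi_x(\bX(\tau)),
\]
and $(p^\mu,q^\mu)=(p^0,q^0)+\mu(\pi,\chi)$. Differentiating $g=\mathcal L\Phi$ gives
\[
g_x=\mathcal L\Phi_x+b_x^\top\Phi_x+\sum_j\sigma_x^{j\top}\Phi_{xx}\sigma^j,\qquad
g_u=\Phi_x^\top b_u+\sum_j(\Phi_{xx}\sigma^j)^\top\sigma^j_u .
\]
Since $\dd\Phi_x(\bX)=\mathcal L\Phi_x\,\dd t+\Phi_{xx}\sigma\,\dd W$, the first identity shows that the solution of (\ref{adj2}) is $(\tilde p,\tilde q)=(\Phi_x-\pi,\ \Phi_{xx}\sigma-\chi)$. The second then gives
\[
\mathcal H_u(t)=-\pi^\top b_u-\sum_j\chi^{j\top}\sigma_u^j,\qquad\text{so that}\qquad H^\mu_u=H^0_u-\mu\mathcal H_u .
\]
Thus (\ref{dual}) is exactly (\ref{mp}).

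By (\ref{hbar}) and (\ref{adj2}), the process $\tilde p^\top y$ has drift $g_x^\top y+g_uv+\mathcal H_uv$ and vanishes at $0$ and at $\tau$. Taking expectations, we recover the identity of \cite[Theorem A.1]{Y19},
\[
\int_0^\tau\bar h(v(t),t)\,\dd t=-\E\int_0^\tau\mathcal H_u(t)v(t)\,\dd t .
\]
Hence (\ref{integ}) follows by integrating (\ref{dual}) with $u=\bu(t)+v(t)$. Finally, both left sides are affine in $\mu$, and an affine function that is nonpositive at $\theta\lambda$ is nonpositive at $0$ or at $\lambda$.
\end{proof}

\end{document}
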